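# Perception Is as Hard as Control: Every POMDP Is a Sensor Selection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In *dynamic sensor selection*, an agent decides which sensors to read in order to stay informed about a hidden Markov chain that it cannot influence. These tasks form a small subclass of *partially observable Markov decision processes* (POMDPs), and it is natural to expect them to be easier than the general case, especially when the chain forgets its past quickly.

We show that they are not easier, even when the hidden state consists of the last two symbols of an i.i.d. uniform sequence. First, we reduce every POMDP, in polynomial time, to selecting one sensor per step in such a world, with a reward for correctly guessing a feature of the state. A single reduction preserves the optimal value exactly, up to an affine map arbitrarily close to the identity, at every belief, horizon and discount factor, and for the long-run average. Second, we show that two sensors already make tracking intractable. It is undecidable whether some policy identifies the state at least 99% of the time in the long run, or every policy identifies it at most 1% of the time. For a finite horizon, the same distinction is PSPACE-complete. Both results also hold for belief entropy, with a gap proportional to the maximum entropy.

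## 1 Introduction

A surveillance system with limited bandwidth must keep deciding which of its cameras to consult. These decisions change what the system knows about the people in a building, but they do not change where the people go. Satsangi, Whiteson, Oliehoek and Spaan (2018) model this task as an *active perception POMDP*: the agent selects $K$ of $N$ sensors, the transitions ignore the selection, and the reward measures the certainty of the agent's *belief*. They prove that two formulations of such rewards, $\rho$POMDP and POMDP-IR, are equivalent, and they use greedy maximization to cope with the $\binom NK$ actions.

In their third footnote, they mention the intuition that general POMDPs may include harder problems than pure active perception does. The intuition has a reasonable basis. In sensor selection, the expected belief at each time is the same under all policies. If the chain mixes quickly, then unused information also expires quickly, so a short planning horizon seems sufficient.

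In this article, we ask which POMDPs are equivalent to a sensor selection problem. The answer is all of them. Moreover, the hidden chain can be taken to be *white noise*: its state is a pair of consecutive i.i.d. uniform symbols, so it reaches its stationary distribution exactly in two steps.

The main idea is that an agent who cannot control the state can still control the *difference* between the state and its own memory. We store the state of the given POMDP in this difference, with the world supplying a fresh one-time pad at each step. The difficulty is that a sensor has no access to the agent's memory. The agent must supply the key through its choice of sensor, and by supplying a wrong key it can move the stored state wherever it likes. Such forgeries cannot be made impossible, and over a long horizon the agent could repeat them until one succeeds. We therefore make success both unlikely and unrecognizable. This yields an exact reduction whose size does not depend on the horizon (Theorem 1).

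We then remove the need for many sensors and for an informed initial belief. With $N=2$, $K=1$ and a uniform initial belief, the optimal long-run tracking accuracy admits no nontrivial approximation by any algorithm (Theorem 3), and the finite-horizon version is PSPACE-complete (Theorem 4). Finally, we transfer the results to every fixed budget $K$ (Theorem 5).

## 2 Related Work

Planning in general POMDPs is PSPACE-complete for short horizons (Papadimitriou and Tsitsiklis, 1987), and the long-run average value cannot be approximated (Madani et al., 2003). These proofs use actions that change the state. Approximability is restored by a Doeblin condition on the belief process (Chatterjee et al., 2026) or by revelations of the state (Asadi et al., 2026). Our results show that autonomy and exact mixing of the hidden chain cannot replace such conditions. That a filter can retain its initial condition over an ergodic chain has been known since Kaijser (1975).

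Sensor scheduling for an autonomous chain was studied by Krishnamurthy (2002), and with long-run entropy as the cost by Rezaeian et al. (2010). Belief-based and prediction rewards were developed by Araya-López et al. (2010) and Spaan et al. (2015).

The closest complexity result is that of Sabbadin et al. (2007), who prove that short-horizon policy existence is PSPACE-complete when the state is static and actions only gather information. Also close is the work of Grigore and Kiefer (2018). They use probabilistic automata to prove that an exact threshold problem is undecidable for the number of observations needed to monitor a Markov chain. Konsta et al. (2024) prove undecidability for choosing the sensors of a *controlled* process. To our knowledge, no earlier work embeds arbitrary POMDP value functions in sensor selection, or rules out approximation of the long-run value for an autonomous finite chain.

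Several of our tools are borrowed. Moving a hidden value with a one-time pad is the classical analogue of teleportation (Collins and Popescu, 2002), and steering a computation through the choice of measurements is the principle of measurement-based quantum computing (Raussendorf and Briegel, 2001). Wrong keys are detected by a Sidon set in the style of Erdős and Turán (1941), used as an algebraic manipulation detection code (Cramer et al., 2008). Our hard source problems come from Condon and Lipton (1989) and Condon et al. (1997).

## 3 Background

Throughout, model sets are finite, model data are rational and listed explicitly, and logarithms are to base 2. Policies may be randomized and history-dependent. We write $\mathcal F_t$ for the agent's information after step $t$. Its private coins are included in $\mathcal F_0$, so its choice at step $t$ is determined by $\mathcal F_{t-1}$.

### 3.1 POMDPs

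A POMDP is a tuple $\mathbf M=\langle Y,A,Z,P,R\rangle$ of states, actions, observations, a kernel and a reward function, normalized so that $R(y,a)\in[0,1]$. The initial state $y_0$ is drawn from a belief $b$. At step $t\ge1$, the agent picks $a_t$ and earns $R(y_{t-1},a_t)$. Then $(y_t,z_t)$ is drawn from $P(\cdot,\cdot\mid y_{t-1},a_t)$, and the agent sees only $z_t$.

Let $r_t^\pi(b)$ be the expected reward of policy $\pi$ at step $t$. For a discount factor $\gamma\in(0,1]$, define

$$
V_h^\pi(b)=\sum_{t=1}^h\gamma^{t-1}r_t^\pi(b),\qquad 
J^\pi(b)=\liminf_{h\to\infty}\frac1h\sum_{t=1}^h r_t^\pi(b).
$$

We allow $h=\infty$ when $\gamma<1$. The suprema over policies are $V_h^*$ and $J^*$.

### 3.2 Sensor Selection Problems

A *sensor selection problem* has a state set $S$, one transition matrix $T$, $N$ sensors and a budget $K$. At step $t$, the agent selects at most $K$ sensors, and the state moves to $s_t$ according to $T$. Each selected sensor emits a report whose law depends only on $s_t$, and the reports are conditionally independent given $s_t$. The agent earns $\rho(b_t)$, where $b_t$ is the law of $s_t$ given $\mathcal F_t$. We omit $\rho(b_0)$, which no policy affects. Values are defined as above.

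For a *feature of interest* $\phi:S\to W$, we consider the two standard rewards

$$
\rho^{\rm acc}_\phi(b)=\max_{w\in W}\Pr\nolimits_b(\phi=w),\qquad 
\rho^{\rm ent}_\phi(b)=1-\frac{H_b(\phi)}{\log|W|}.
$$

The first is the expected reward of a POMDP-IR agent that receives 1 for guessing the feature correctly. The second is normalized negative entropy. Both are convex. We write $H(b)$ for the entropy of the entire state.

With the first reward, a sensor selection problem is an ordinary POMDP (Satsangi et al., 2018, Theorems 1 and 2). Our concern is the converse.

## 4 White-Noise Worlds

This section introduces the hidden process and the two tools shared by our reductions.

**Definition 1.** The *white-noise world* over a finite abelian group $U$ has states $S=U\times U$. From $(u,u')$ it moves to $(u',u'')$, where $u''$ is uniform. We write $s_t=(u_{t-1},u_t)$.

Every row of $T^2$ is uniform, and no faster exact mixing could give hardness. If the rows of $T$ itself were identical, then past reports would be irrelevant and a myopic policy would be optimal.

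### 4.1 Padded Sensors

**Definition 2.** A sensor is *padded* if, in state $(u,u')$, it performs a random experiment that depends on $u$ alone, obtains from it an *error* $e\in U$ and a *signal* $z$, and reports $(u'-e,z)$.

**Lemma 1.** *Suppose that one padded sensor is selected at each step. Let $\Xi_t$ consist of $\mathcal F_{t-1}$, all symbols before $u_t$, and the outcomes of all experiments up to and including step $t$. Then $u_t-e_t$ is uniform and independent of $\Xi_t$. In particular, $\Xi_t$ has the same conditional law given $\mathcal F_t$ as given $(\mathcal F_{t-1},z_t)$.*

*Proof.* The symbol $u_t$ is uniform and independent of $\Xi_t$, and $e_t$ is a function of $\Xi_t$. ∎

For example, suppose that the agent remembers a key $k$, and consider the hidden value $c=u-k$. Let $f$ be a random map. The sensor with error $f(u-k)$ reports a new key $k'=u'-f(c)$, and the new hidden value is $u'-k'=f(c)$. Selecting this sensor has thus applied $f$ to $c$ without disclosing anything about either.

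However, we need one such sensor for each possible key. An agent who selects the sensor for $k-d$ obtains $f(c+d)$ instead.

### 4.2 Detecting Wrong Keys

To detect these shifts, we keep $c$ on a parabola. For an odd prime $p$, let $X=\mathbb F_p^2$ and $\mathcal C=\{(\xi,\xi^2):\xi\in\mathbb F_p\}$.

**Lemma 2.** *For every nonzero $d\in X$, at most one $c\in\mathcal C$ satisfies $c+d\in\mathcal C$.*

*Proof.* The condition is $2d_1\xi=d_2-d_1^2$. It has one solution if $d_1\ne0$, and none if $d_1=0\ne d_2$. ∎

## 5 POMDP and Sensor Selection Equivalence

We represent each state of a POMDP by a random point from its own part of the parabola, so that a wrong key is usually detected. Sending detected forgeries to a conspicuous failure state would not suffice, because the agent would notice and try again. We send them to a *dead copy* of the POMDP, which has the same transitions and observations as the *live copy* but provides no reward.

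**Definition 3.** Given a POMDP $\mathbf M$ with $n$ states and an integer $L\ge2$, the procedure REDUCE-POMDP-SENSING$(\mathbf M,L)$ produces the following sensor selection problem with $K=1$.

- Set $\delta=1/L$ and $m=nL+1$, and choose a prime $2nm<p\le4nm$. Choose disjoint $m$-element sets $C_{y,\ell}\subset\mathcal C$ for $y\in Y$ and $\ell\in\{0,1\}$. The value $\ell=1$ marks the live copy.
- The world is white noise over $U=X\times\mathbb Z_L$, with symbols $u_t=(x_t,w_t)$. The reward is $\rho^{\rm acc}_\phi$ for the feature $\phi(s_t)=w_t$.
- There is one padded sensor for each $(a,\kappa)\in A\times X$. In state $((x,w),(x',w'))$ it acts as follows.
  1. If $x-\kappa\in C_{y,\ell}$, it *decodes* the pair $(y,\ell)$. If $x-\kappa$ lies in none of these sets, it decodes $(y,0)$ with $y$ uniform.
  2. It draws $(y',z)$ from $P(\cdot,\cdot\mid y,a)$, and then draws $c'$ uniformly from $C_{y',\ell}$.
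  3. With probability $\ell\,(\delta+(1-\delta)R(y,a))$, the step is *clean* and the sensor sets $v=0$. Otherwise it draws $v$ uniformly from $\mathbb Z_L$.
  4. It reports $(x'-c',\,w'-v,\,z)$.
- A belief $b$ of $\mathbf M$ corresponds to the belief $\hat b$ obtained by drawing $y_0$ from $b$ and $x_0$ uniformly from $C_{y_0,1}$. All other coordinates of $s_0$ are independent and uniform.

The procedure takes time polynomial in $L$ and the size of $\mathbf M$. The world and the reward depend only on $n$ and $L$, so the sensors carry the entire description of $\mathbf M$. Hats denote quantities of the new problem.

**Theorem 1.** *Let $\lambda=(1-1/L)^2$, and let $b$ be any belief of $\mathbf M$.*

*(a) For every policy $\pi$ of $\mathbf M$, there is a sensing policy $\hat\pi$ with $\hat r_t^{\hat\pi}(\hat b)=1-\lambda+\lambda r_t^\pi(b)$ for all $t$.*

*(b) For every sensing policy $\hat\pi$, there is a policy $\pi$ of $\mathbf M$ with $\hat r_t^{\hat\pi}(\hat b)\le1-\lambda+\lambda r_t^\pi(b)$ for all $t$.*

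*Consequently, for all horizons and discount factors,*

$$
\hat V_h^*(\hat b)=(1-\lambda)\sum_{t=1}^h\gamma^{t-1}+\lambda V_h^*(b),
\qquad 
\hat J^*(\hat b)=1-\lambda+\lambda J^*(b).
$$

*Proof.* See Appendix.

**Corollary 1.** *Replacing $\rho^{\rm acc}_\phi$ by $\rho^{\rm ent}_\phi$ in Definition 3 changes the expected reward of every policy, at every step, by at most $2/\log L$.*

*Proof.* See Appendix.

Since $b\mapsto\hat b$ is linear, every POMDP value function is, after rescaling, the restriction of a sensor selection value function to a simplex of beliefs. The translations of policies are explicit, so a planner for sensor selection in white-noise worlds is also a planner for all POMDPs. With the entropy reward, the same holds to any fixed accuracy per step.

## 6 Tracking with Two Sensors

The preceding reduction uses many sensors and an informed initial belief, and it rewards knowledge of only one feature. In this section, we dispense with all three. A *two-sensor problem* is a sensor selection problem in a white-noise world with $N=2$, $K=1$, a uniform initial belief, and the entire state as the feature of interest.

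### 6.1 Bounds Given a Goal POMDP

**Definition 4.** A *goal POMDP with public coins* $\mathbf G$ has states $Y$, a start state $y_{\rm in}$, an absorbing goal $g\ne y_{\rm in}$, actions $A$, a coin alphabet $Z$, and stochastic matrices $P_{a,z}$. After choosing $a$, the agent sees a fresh uniform $z\in Z$, and the hidden state moves according to $P_{a,z}$. It is *blind* if $|Z|=1$. We write $\mathrm{val}_j$ for the largest probability of reaching $g$ within $j$ steps, and $\mathrm{val}=\sup_j\mathrm{val}_j$.

To reduce the number of sensors, we use the fact that preserving the hidden value requires no key. If the agent learns $x'-x$ and adds it to its key, the difference between the symbol and the key is unchanged. The world can therefore offer a random instruction at each step, and the agent can wait for the one it wants.

**Definition 5.** Given $\mathbf G$ with $n$ states and an integer $m\ge2$, the procedure REDUCE-GOAL-TRACKING$(\mathbf G,m)$ produces the following two-sensor problem.

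- Add an absorbing state $\bot$ to $Y$, and choose a prime $nm<p\le2nm$. Choose disjoint sets $C_y\subset\mathcal C$ with $|C_g|=1$ and $|C_y|=m$ for all other $y$, including $\bot$.
- Let $I=(A\cup\{\mathsf{reset}\})\times X$ be the set of *instructions*, identified with a cyclic group. The world is white noise over $U=X\times I$. Write its state as $((x,i),(x',i'))$.
- The sensor RELAY reports $(x'-x,\,i')$.
- The sensor EXECUTE reads $i=(a,\kappa)$ and draws $z$ uniformly. If $a=\mathsf{reset}$, it sets $y'=y_{\rm in}$. Otherwise it decodes the $y$ with $x-\kappa\in C_y$, taking $y=\bot$ if there is none, and draws $y'$ from $P_{a,z}(y,\cdot)$. It then draws $c'$ uniformly from $C_{y'}$ and reports $(x'-c',\,i',\,z)$.

Both sensors are padded. Because the goal is represented by a single point, the agent can track the world exactly once the simulated process is at the goal.

**Theorem 2.** *The problem REDUCE-GOAL-TRACKING$(\mathbf G,m)$ has the following properties.*

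*(a) For every $j$, some policy satisfies, for all $h$,*

$$
\sum_{t=1}^h\mathbb E\max_s b_t(s)\ \ge\ h\,\mathrm{val}_j-1-(j+1)|I|.
$$

*(b) For every $\theta\in[1/m,1]$, every policy and every $t$,*

$$
\mathbb E\max_s b_t(s)\le\theta+\zeta_t,\qquad 
\mathbb E H(b_t)\ge(1-\theta-\zeta_t)\log m,
$$

*where $\zeta_t=t\,\mathrm{val}/\theta$. If $\mathbf G$ is blind and $\mathrm{val}\le\theta$, these bounds hold with $\zeta_t=0$.*

*Proof.* See Appendix.

### 6.2 Hardness of Tracking

Fix a rational $\epsilon\in(0,1/10]$.

**Definition 6.** A two-sensor problem is *trackable over horizon $h$* if some policy satisfies

$$
\frac1h\sum_{t=1}^h\mathbb E\max_s b_t(s)\ge1-\epsilon
\quad\text{and}\quad
\frac1h\sum_{t=1}^h\mathbb EH(b_t)\le\epsilon\log|S|.
$$

It is *untrackable over horizon $h$* if every policy satisfies, at every step $t\le h$,

$$
\mathbb E\max_s b_t(s)\le\epsilon
\quad\text{and}\quad
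\mathbb EH(b_t)\ge\tfrac1{10}\log|S|.
$$

**Theorem 3.** *No algorithm distinguishes two-sensor problems that are trackable, by a single policy, over all sufficiently long horizons from those that are untrackable over every horizon.*

*Proof.* See Appendix.

**Theorem 4.** *Given a two-sensor problem and a horizon $h$ in unary, distinguishing whether it is trackable or untrackable over horizon $h$ is PSPACE-complete.*

*Proof.* See Appendix.

Since $\epsilon$ is arbitrary, the optimal long-run accuracy cannot be computed within any additive error below $1/2$, which is the error of always answering $1/2$. Theorem 3 also limits what finite-horizon planning can reveal.

**Corollary 2.** *Fix $\Delta<1$, and use the accuracy reward with $\gamma=1$. No computable function assigns to each two-sensor problem a horizon $h$ such that $V_h^*/h\ge J^*-\Delta$.*

*Proof.* Take $\epsilon<(1-\Delta)/2$. The rational number $V_h^*/h$ is computable. It would exceed $\epsilon$ in the first case of Theorem 3 and be at most $\epsilon$ in the second. ∎

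### 6.3 General Budgets and Noise-Free Sensors

Standard secret sharing transfers these results to larger budgets. It adds coordinates to the state, and the rewards continue to refer to the original feature of interest.

**Theorem 5.** *Fix $K\ge2$. A white-noise problem with $N$ sensors, budget 1, and reward $\rho_\phi^{\rm acc}$ or $\rho_\phi^{\rm ent}$ can be transformed in polynomial time into a white-noise problem with $KN$ sensors, budget $K$, and the same optimal values. In the new problem, any set of fewer than $K$ sensors gives no information about the original symbols.*

*Proof.* See Appendix.

In these instances, every marginal gain in the first $K-1$ rounds of a greedy backup of the optimal value function is zero.

Sensor noise can also be moved into the world. For a problem with budget 1, let $D$ be a common denominator of the report probabilities. Append a uniform element of $\mathbb Z_D$ to each symbol, and let each sensor use the newest such element as its random seed. The sensors become deterministic, and the joint law of the original symbols and the reports is unchanged. Thus Theorems 1 and 3 also hold for noise-free sensors, with the original feature of interest, at the cost of a factor $D^2$ in the number of states.

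## 7 Discussion & Conclusions

We showed that dynamic sensor selection contains all of POMDP planning, even in a world that forgets everything in two steps. The difficulty lies in the correlation between the world and the agent's memory, which sensing can preserve and manipulate indefinitely.

This difficulty is separate from the large action space addressed by Satsangi et al. (2018). In a two-sensor problem, greedy maximization is exact and each backup compares only two sensors. Guarantees of efficient planning must therefore rest on assumptions beyond autonomous dynamics, rapid mixing, conditionally independent sensors and a small action space.

Our sensors are highly structured, and the undecidability result depends on their reliability. Suppose that every sensor returns a null report with a fixed positive probability, independently of the state. Two consecutive null reports then make the belief uniform, so the Doeblin condition of Chatterjee et al. (2026) holds and the long-run accuracy can be approximated. We have not determined whether Theorem 3 extends to binary reports, or to lazy or reversible random walks such as those used to model pedestrians.

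## 8 Appendix

### 8.1 Results from Section 5

Fix a sensing policy and the initial belief $\hat b$. Let $(a_t,\kappa_t)$ be the sensor selected at step $t$, and let $c_t\in C_{y_t,\ell_t}$ be the point that it draws. The *key* $k_t=x_t-c_t$ is part of its report. Set $k_0=0$, $c_0=x_0$ and $\ell_0=1$.

Call step $t$ *faithful* if $\kappa_t=k_{t-1}$. This event is determined by $\mathcal F_{t-1}$. Let $\mu_t$ be the law of $(y_t,\ell_t)$ given $\mathcal F_t$. Let $\nu_t$ be the law, given $\mathcal F_{t-1}$, of the pair decoded at step $t$. At a faithful step, $\nu_t=\mu_{t-1}$.

By Lemma 1, only $z_t$ enters the Bayesian update of the sensor's experiment. Hence

$$
\mu_t(y',\ell)\ \propto\ \sum_y\nu_t(y,\ell)\,P(y',z_t\mid y,a_t), \tag{1}
$$

with one normalizing constant for all $(y',\ell)$. For the same reason, $c_t$ is uniform on $C_{y_t,\ell_t}$ given $(\mathcal F_t,y_t,\ell_t)$. This also holds at $t=0$, by the definition of $\hat b$. Therefore

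$$
\Pr(c_t=c\mid\mathcal F_t)\le1/m\qquad\text{for all }c\in X. \tag{2}
$$

**Lemma 3.** *Let $\beta_t$ be the probability, given $\mathcal F_t$, that step $t$ is clean. Then $\rho^{\rm acc}_\phi(b_t)=\delta+(1-\delta)\beta_t$. Consequently,*

$$
\mathbb E[\rho_\phi^{\rm acc}(b_t)\mid\mathcal F_{t-1}]
=\delta+(1-\delta)\sum_y\nu_t(y,1)\big(\delta+(1-\delta)R(y,a_t)\big). \tag{3}
$$

*Proof.* By Lemma 1, the error $v_t$ remains uniform given $\mathcal F_t$ and the event that the step is not clean. The posterior of $w_t$ is thus a mixture, with weights $\beta_t$ and $1-\beta_t$, of the point mass at the reported value and the uniform law. This proves the first claim. Taking the conditional expectation and using step 3 of Definition 3 gives (3). ∎

Call a distribution $\nu$ on $Y\times\{0,1\}$ *spoiled* if $\nu(y,1)\le\delta\,\nu(y,0)$ for every $y$.

**Lemma 4.** *If any of the steps $1,\dots,t$ is unfaithful, then $\nu_t$ is spoiled.*

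*Proof.* First suppose that step $t$ itself is unfaithful. The sensor decodes the point $c_{t-1}+d$, where $d=k_{t-1}-\kappa_t$ is nonzero and determined by $\mathcal F_{t-1}$. By Lemma 2 and (2), this point lies in $\mathcal C$ with conditional probability at most $1/m$. Thus, for every $y$,

$$
\nu_t(y,1)\le\frac1m,\qquad \nu_t(y,0)\ge\frac{1-1/m}{n}=\frac Lm,
$$

and $\nu_t$ is spoiled.

Otherwise, step $t$ is faithful and $\nu_{t-1}$ is spoiled by induction. The update (1) applies the same nonnegative linear map to the live and dead parts, so it preserves the defining inequalities. Hence $\nu_t=\mu_{t-1}$ is spoiled. ∎

**Proof of Theorem 1.** As long as all steps are faithful, the pair decoded at step $t$ is $(y_{t-1},1)$, and $(y_t,z_t)$ is drawn from $P(\cdot,\cdot\mid y_{t-1},a_t)$. By Lemma 1, the other two components of the report are fresh uniform coins. The process is therefore a run of $\mathbf M$ from $b$ in which the agent receives additional independent coins.

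Note that $\delta+(1-\delta)\delta=1-\lambda$. On the event that steps $1,\dots,t$ are faithful, (3) equals

$$
1-\lambda+\lambda\,\mathbb E[R(y_{t-1},a_t)\mid\mathcal F_{t-1}]. \tag{4}
$$

For (a), let $\hat\pi$ pass the signals $z_t$ to $\pi$ and select $(a_t,k_{t-1})$, where $a_t$ is the action of $\pi$. All steps are faithful, and (4) gives the claim.

For (b), let $\pi$ simulate $\hat\pi$. It passes on its observations $z_t$ and generates the other two components of each report with its own coins. It plays the actions $a_t$ chosen by $\hat\pi$ until the first unfaithful selection, and from that step onward it plays a fixed action. The two processes have the same law up to that selection.

Fix $t$. On the event that steps $1,\dots,t$ are faithful, the rewards are related by (4). On the complementary event, Lemma 4 gives $\sum_y\nu_t(y,1)\le\delta$, so (3) is at most $1-\lambda$, while the reward of $\pi$ is nonnegative. Adding the contributions of the two events proves (b).

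The identities for the optimal values follow by summing or averaging over $t$ and taking suprema. ∎

**Proof of Corollary 1.** The mixture in the proof of Lemma 3 has entropy between $(1-\beta_t)\log L$ and $(1-\beta_t)\log L+1$. Hence

$$
\beta_t-\frac1{\log L}\le\rho_\phi^{\rm ent}(b_t)\le\beta_t\le\rho_\phi^{\rm acc}(b_t)\le\beta_t+\frac1L .
$$

The claim follows because $1/L\le1/\log L$. ∎

### 8.2 Results from Subsection 6.1

We define the key as follows. Initially $k_0=0$. After EXECUTE, $k_t$ is the first component of the report. After RELAY, $k_t=k_{t-1}+(x_t-x_{t-1})$. Put $c_t=x_t-k_t$. Then EXECUTE sets $c_t$ to the point that it draws, and RELAY leaves it unchanged. Let $y_t$ be the state $y'$ drawn by the latest EXECUTE, with $y_t=\bot$ before the first one.

The agent may also select no sensor. In all upper bounds in this article, including Theorem 1(b), we may assume that it never does so: it could select any sensor and ignore the report in later selections, and by convexity this does not lower its expected rewards.

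**Proof of Theorem 2(a).** The agent uses RELAY at step 1. It then carries out $j+1$ instructions: a reset, followed by the actions of an optimal $j$-step policy for $\mathbf G$, to which it passes the coins reported at those $j$ steps. When the next action required is $a$, it uses EXECUTE at step $t$ if $i_{t-1}=(a,k_{t-1})$, and RELAY otherwise. After the last instruction, it uses RELAY forever.

By Lemma 1, $i_{t-1}$ is uniform and independent of $(\mathcal F_{t-2},k_{t-1},z_{t-1})$. Each waiting time is therefore geometric with mean $|I|$. The step $\sigma$ of the last EXECUTE thus satisfies $\mathbb E\sigma=1+(j+1)|I|$.

The executed instructions form a run of $\mathbf G$. With probability $\mathrm{val}_j$, the point $c_\sigma$ is therefore the unique point $c_g$ of $C_g$. In that case, for every $t>\sigma$,

$$
s_t=\big((k_{t-1}+c_g,\,i_{t-1}),\,(k_t+c_g,\,i_t)\big).
$$

The right-hand side is known to the agent, so it can serve as a guess of the state. Hence $\mathbb E\max_s b_t(s)\ge\mathrm{val}_j-\Pr(\sigma\ge t)$. Summing over $t$ proves the claim. ∎

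For part (b), fix a policy and add $i_0$ to $\mathcal F_0$. This can only increase expected accuracy and decrease expected entropy, and Lemma 1 remains valid. The instruction on offer at each step is now known before the selection is made.

Let $\mu_t$ be the law of $y_t$ given $\mathcal F_t$. By Lemma 1, given $(\mathcal F_t,y_t)$, the point $c_t$ is uniform on $X$ before the first EXECUTE, and uniform on $C_{y_t}$ from then on. Thus

$$
\max_c\Pr(c_t=c\mid\mathcal F_t)\le\max\{\mu_t(g),1/m\}. \tag{5}
$$

Since $x_t=k_t+c_t$ is a coordinate of $s_t$, we also obtain

$$
\max_s b_t(s)\le\max\{\mu_t(g),1/m\},\qquad H(b_t)\ge(1-\mu_t(g))\log m. \tag{6}
$$

We divide EXECUTE steps into three kinds. A step is a *reset* if its action is $\mathsf{reset}$. It is *faithful* if it is not a reset, is not the first EXECUTE, and has $\kappa=k_{t-1}$. Every other EXECUTE step is *forged*.

**Lemma 5.** *At a RELAY step, $\mu_t=\mu_{t-1}$. At a reset, $\mu_t$ is the point mass at $y_{\rm in}$. At a faithful step with action $a$, $\mu_t=\mu_{t-1}P_{a,z_t}$. At a forged step,*

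$$
1-\mu_t(\bot)\le\max\{\mu_{t-1}(g),1/m\}.
$$

*Proof.* The first two claims follow from Lemma 1 and the definitions. At the remaining steps, let $\nu_t$ be the law of the decoded state given $\mathcal F_{t-1}$. The coin $z_t$ is independent of this state, so Lemma 1 gives $\mu_t=\nu_tP_{a,z_t}$. At a faithful step, $\nu_t=\mu_{t-1}$.

Consider a forged step. If it is the first EXECUTE, then $x_{t-1}-\kappa$ is conditionally uniform, and it lies in $\mathcal C$ with probability $1/p\le1/m$. Otherwise it is a known nonzero shift of $c_{t-1}\in\mathcal C$. By Lemma 2 and (5), it lies in $\mathcal C$ with conditional probability at most $\max\{\mu_{t-1}(g),1/m\}$. Points outside $\mathcal C$ are decoded as $\bot$, which is absorbing. ∎

Let $\tau$ be the first step at which $\mu_\tau(g)>\theta$, with $\tau=\infty$ if there is none.

**Lemma 6.** *If $\tau<\infty$, then there is a reset at some step $\sigma\le\tau$ such that all steps in $(\sigma,\tau]$ are RELAY steps or faithful.*

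*Proof.* Let $\sigma\le\tau$ be the last step that is a reset or is forged. It exists because the first EXECUTE is of one of these kinds, and $\mu(g)=0$ before it.

Suppose that step $\sigma$ is forged. Since $\mu_{\sigma-1}(g)\le\theta$ and $1/m\le\theta$, Lemma 5 gives $\mu_\sigma(\bot)\ge1-\theta$. RELAY steps and faithful steps never decrease $\mu(\bot)$. Hence $\mu_\tau(g)\le\theta$, a contradiction. ∎

**Proof of Theorem 2(b).** By (6), it suffices to prove $\Pr(\tau\le t)\le\zeta_t$.

Suppose first that $\mathbf G$ is blind and $\mathrm{val}\le\theta$. If $\tau$ were finite, Lemmas 5 and 6 would express $\mu_\tau(g)$ as the probability that some fixed action sequence leads from $y_{\rm in}$ to $g$. This is at most $\mathrm{val}\le\theta$. Hence $\tau=\infty$.

In general, fix $\sigma\le t$. Let $E_\sigma$ be the event that $\tau\le t$ and the reset in Lemma 6 occurs at step $\sigma$. Condition on a history $\mathcal F_\sigma$ that ends in a reset, and define a policy for $\mathbf G$ as follows. It simulates the sensing agent from that history, generating the padded parts of the reports with its own coins. At each faithful step, it plays the indicated action in $\mathbf G$ and passes on the public coin. It ends the simulation at the next reset or forged step, or after step $t$.

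By Lemma 1, the simulated reports have the correct law. By Lemma 5, this policy's belief in $\mathbf G$ equals $\mu$ throughout the simulation. With probability at least $\Pr(E_\sigma\mid\mathcal F_\sigma)$, the belief at some point assigns more than $\theta$ to $g$. Stopping at the first such point shows that the policy reaches $g$ with probability at least $\theta\Pr(E_\sigma\mid\mathcal F_\sigma)$.

Therefore $\Pr(E_\sigma)\le\mathrm{val}/\theta$. Summing over $\sigma\le t$ completes the proof. ∎

### 8.3 Results from Subsection 6.2

We use two published results.

**Fact 1** (Condon and Lipton, 1989; see Rote, 2024, Theorem 7 and Section 4.3.3). *For each fixed $\eta\in(0,1/2)$, no algorithm distinguishes rational probabilistic finite automata that accept some word with probability at least $1-\eta$ from those that accept every word with probability at most $\eta$. The automata may be taken to have a single start state.*

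**Fact 2** (Condon et al., 1997). *Every language in PSPACE has a debate system of the following form, with constants $\alpha_0<\alpha_1$. On an input of length $q$, a bit string of length polynomial in $q$ is written from left to right. Prescribed positions are written by a prover who sees the preceding bits, and the other positions by fair coins. A polynomial-time verifier then uses $O(\log q)$ private coins and reads $O(1)$ bits of the string. If the input is in the language, some prover is accepted with probability at least $\alpha_1$. Otherwise, every prover is accepted with probability at most $\alpha_0$.*

**Lemma 7.** *Given $\mathbf G$ with $n$ states, apply Definition 5 with*

$$
m=\max\big\{2^{\lceil1/\epsilon\rceil},\ (2n)^8(|A|+1)^2\big\}.
$$

*(i) If $\mathrm{val}_j\ge1-\epsilon/2$, then a single policy makes the problem trackable over every horizon $h\ge h_0:=\lceil4(1+(j+1)|I|)/\epsilon\rceil$.*

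*(ii) If $\mathrm{val}\le\epsilon^2/(4h)$, then the problem is untrackable over horizon $h$.*

*(iii) If $\mathbf G$ is blind and $\mathrm{val}\le\epsilon/2$, then the problem is untrackable over every horizon.*

*Proof.* We have $|S|=p^8(|A|+1)^2$ and $m\le p\le2nm$. Hence $m^8\le|S|\le m^9$, and in particular $\log|S|\ge8/\epsilon$.

For (i), Theorem 2(a) gives average accuracy at least $1-3\epsilon/4$. Fano's inequality gives $H(b)\le1+(1-\max_s b(s))\log|S|$. The average entropy is therefore at most $1+\frac{3\epsilon}4\log|S|\le\epsilon\log|S|$.

For (ii) and (iii), apply Theorem 2(b) with $\theta=\epsilon/2\ge1/m$. In both cases, $\theta+\zeta_t\le\epsilon$ at the relevant steps. The accuracy is thus at most $\epsilon$, and the entropy is at least $\frac9{10}\log m\ge\frac1{10}\log|S|$. ∎

**Proof of Theorem 3.** Take an automaton from Fact 1 with $\eta=\epsilon/2$, and regard its letters as actions. Add an absorbing goal and an absorbing rejecting state. Add one further action that sends the automaton's accepting states to the goal and its other states to the rejecting state.

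The result is a blind goal POMDP in which $\mathrm{val}$ is the supremum of the acceptance probabilities. Lemma 7(i) and (iii) map the two cases of Fact 1 to the two cases of the theorem. ∎

**Proof of Theorem 4.** For membership, the optimal accuracy can be computed in polynomial space by depth-first evaluation of the Bellman recursion on unnormalized beliefs. This value separates the two cases.

For hardness, take a debate system from Fact 2 and an input of length $q$. We hide the verifier's coins in the state, much as Papadimitriou and Tsitsiklis (1987) hide a random clause. Let $A=Z=\{0,1\}$.

One *round* of $\mathbf G$ starts with a step that draws the verifier's coins into the hidden state. The debate is then written at one bit per step. The bit is the agent's action at a prover position, and the public coin otherwise. Once its coins are fixed, the verifier can query only $O(1)$ different positions, even if its queries are adaptive. The hidden state stores the current position and the bits written at these positions, which determine the verdict at the end of the round.

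The process runs $\Theta(q)$ rounds with fresh coins, and it stores the round number and the number of acceptances. At the end, it enters $g$ if the fraction of accepting rounds is at least $(\alpha_0+\alpha_1)/2$, and an absorbing rejecting state otherwise. This is a goal POMDP with public coins. It is constructible in polynomial time and is absorbed after a polynomial number $j$ of steps.

If the input is in the language, repeating the good prover gives independent rounds, each accepted with probability at least $\alpha_1$. If it is not, each round is accepted with probability at most $\alpha_0$ conditional on all earlier rounds, because the agent never sees the verifier's coins. By the Azuma–Hoeffding inequality, a suitable constant in $\Theta(q)$ gives $\mathrm{val}_j\ge1-2^{-q}$ in the first case and $\mathrm{val}\le2^{-q}$ in the second.

Apply Lemma 7 with $h=h_0$. For fixed $\epsilon$, the numbers $m$, $|S|$ and $h_0$ are polynomial in $q$. Hence $2^{-q}\le\epsilon^2/(4h_0)$ for all sufficiently large $q$, and parts (i) and (ii) give the reduction. The finitely many shorter inputs are handled by a table. ∎

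### 8.4 Results from Subsection 6.3

**Proof of Theorem 5.** Choose a prime field $\mathbb F$ of polynomial size that is large enough to label both the original sensors and their reports. Append to each symbol $K-1$ independent uniform polynomials $f_1,\dots,f_{K-1}$ over $\mathbb F$, each of degree less than $K$. Extend the initial belief by independent uniform polynomials. The alphabet grows by a factor $|\mathbb F|^{K(K-1)}$, which is polynomial for fixed $K$.

Replace each sensor $i$ by a group of $K$ sensors that use the polynomials in the newest symbol. For $j<K$, sensor $(i,j)$ reports $f_j(i)$. Sensor $(i,K)$ draws the original report $o$ and reports $o+\sum_{j<K}f_j(i)$. Each group contains only one random sensor, so all sensors are conditionally independent given the state.

A selection of at most $K$ sensors meets at most $K$ groups. By interpolation, the values $f_j(i)$ for these groups are independent and uniform. If the selection is a complete group, its reports are equivalent to the original report together with independent coins. Otherwise, every group that it meets has a missing member. The reports are then uniform and independent of the original symbols and of the past.

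A policy with budget 1 can therefore be reproduced by selecting complete groups. Conversely, a policy with budget $K$ can be simulated with budget 1. When it selects a complete group, the simulator reads the corresponding sensor and generates the masks itself. At other steps, it generates uniform reports. The simulator knows at least as much about the feature as the simulated agent, so by convexity its expected reward at each step is at least as large. The optimal values are thus equal. ∎

## References

Araya-López M, Buffet O, Thomas V, Charpillet F (2010) A POMDP extension with belief-dependent rewards. In: NIPS.

Asadi A, Chatterjee K, Lurie D (2026) The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

Chatterjee K, Lurie D, Saona R, Ziliotto B (2026) Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

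Collins D, Popescu S (2002) Classical analog of entanglement. Physical Review A 65:032321.

Condon A, Feigenbaum J, Lund C, Shor P (1997) Random debaters and the hardness of approximating stochastic functions. SIAM Journal on Computing 26(2):369–400.

Condon A, Lipton RJ (1989) On the complexity of space bounded interactive proofs. In: FOCS.

Cramer R, Dodis Y, Fehr S, Padró C, Wichs D (2008) Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In: EUROCRYPT.

Erdős P, Turán P (1941) On a problem of Sidon in additive number theory, and on some related problems. Journal of the London Mathematical Society 16:212–215.

Grigore R, Kiefer S (2018) Selective monitoring. In: CONCUR. arXiv:1806.06143.

Kaijser T (1975) A limit theorem for partially observed Markov chains. Annals of Probability 3(4):677–696.

Konsta AM, Lluch Lafuente A, Matheja C (2024) What should be observed for optimal reward in POMDPs? arXiv:2405.10768.

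Krishnamurthy V (2002) Algorithms for optimal scheduling and management of hidden Markov model sensors. IEEE Transactions on Signal Processing 50(6).

Madani O, Hanks S, Condon A (2003) On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence 147:5–34.

Papadimitriou CH, Tsitsiklis JN (1987) The complexity of Markov decision processes. Mathematics of Operations Research 12(3):441–450.

Raussendorf R, Briegel HJ (2001) A one-way quantum computer. Physical Review Letters 86:5188–5191.

Rezaeian M, Vo BN, Evans JS (2010) The optimal observability of partially observable Markov decision processes: discrete state space. IEEE Transactions on Automatic Control 55(12).

Rote G (2024) Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

Sabbadin R, Lang J, Ravoanjanahary N (2007) Purely epistemic Markov decision processes. In: AAAI.

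Satsangi Y, Whiteson S, Oliehoek FA, Spaan MTJ (2018) Exploiting submodular value functions for scaling up active perception. Autonomous Robots 42(2):209–233. Corrected version: arXiv:2009.09696.

Spaan MTJ, Veiga TS, Lima PU (2015) Decision-theoretic planning under uncertainty with information rewards for active cooperative perception. Autonomous Agents and Multi-Agent Systems 29(6):1157–1185.
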